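# The price of independent branches in tree-style tableaux for LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Reynolds' tableau for linear time temporal logic (LTL), each branch is built and closed without information from any other. We ask whether a better PRUNE rule could make this tree singly exponential in the length $n$ of the formula, as graph-shaped tableaux are. We keep the expansion rules, but allow any order of expansion and any correct closing rules that inspect only the current branch. If the non-static closing rules are first-order conditions on the states of the branch, as LOOP and PRUNE are, we prove unconditionally that some unsatisfiable formulas need $2^{2^{n^\varepsilon}}$ nodes, for some $\varepsilon>0$. For arbitrary polynomial-time rules and orders, such a bound holds if learning with errors is subexponentially hard, and its polynomial hardness already excludes size $2^{\mathrm{poly}(n)}$. Some average-case hardness is necessary for these conclusions. Finally, rules computed by polynomial-size circuits can keep the tree polynomial in the size of the graph if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

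## 1 Introduction

The tableau of [Rey16a, Rey16b] decides LTL satisfiability with a tree whose branches never communicate. Its LOOP rule ticks a branch that describes a model, and its PRUNE rules cross a branch that repeats itself without progress. Each is a cheap test on the ancestors of a node, so branches can be handed to separate processors.

The drawback is that many branches may do the same work. A formula of length $n$ has only $2^{O(n)}$ possible labels, and a graph-shaped tableau visits each at most once. PRUNE allows a poised label to occur $O(n)$ times on each branch, which bounds the tree only by $2^{2^{O(n)}}$.

Is this a weakness of PRUNE, or the price of independent branches? The answer must depend on the cost of applying a rule, since an expensive rule could decide the whole problem at the root. But the PSPACE-hardness of the problem [SC85] gives no direct answer, because singly exponential time is enough to solve it. Nor will a recognisable family of unsatisfiable formulas, because a new rule could cross them all at once.

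We prove four results about correct procedures that use Reynolds' expansion rules and see only the current branch.

- If the non-static closing rules are first-order, or computed by constant-depth circuits, the tree has $2^{2^{n^\varepsilon}}$ nodes on some unsatisfiable formulas. No assumption is needed (Theorem 3).
- Assuming levelled homomorphic encryption, no polynomial-time procedure achieves size $2^{\mathrm{poly}(n)}$. With subexponential security, the lower bound is again $2^{2^{n^\varepsilon}}$ (Theorem 4).
- A procedure computed by polynomial-size circuits can keep the tree polynomial in the size of the graph exactly when $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 6).
- If $\Sigma_2^p$ is easy on average, in the errorless sense, then such a procedure achieves size $2^{O(n)}$ (Theorem 7).

None of our hard formulas contains an eventuality, so better loop checking would not help.

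Section 2 gives context, Section 3 recalls the tableau and Section 4 defines the procedures that we allow. Section 5 sets up the method, and Sections 6 and 7 prove the two worst-case bounds. Section 8 compares trees with graphs, Section 9 shows that an assumption is needed, and Section 10 concludes.

## 2 Context and Related Approaches

### 2.1 Trees and graphs

Wolper's graph-shaped tableau [Wol85] is singly exponential. Schwendimann's one-pass tableau [Sch98] has a doubly exponential upper bound and combines information from sibling branches. Reynolds removed that communication. His system has since been implemented [BGMR16], parallelised [MR17] and encoded for SAT solvers [GGMV24]. The experiments in [MR17] include unsatisfiable formulas on which splitting the tree among very many jobs still loses to a graph tableau.

Classical lower bounds for tableaux, such as [DAg92], concern a fixed calculus. Closer to our question is [HLW25], which shows that stateful partial-order reduction cannot be efficiently made near-optimal unless $\mathrm P=\mathrm{NP}$. There the aim is to visit few states. Our procedures may visit every label, and need only avoid reaching them by too many paths.

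### 2.2 Ideas that we borrow

A small tableau would give an efficient test for pseudorandomness, much as a natural proof does [RR97]. The encrypted tree computation in Section 7 follows the hash functions of [HW15] and [FWW23]. Section 6 hides a secret from constant-depth circuits in additive shares, as in leakage-resilient circuits [FRR+10].

The closest precedent for Theorem 6 is the result of Dell, Kabanets, van Melkebeek and Watanabe [DKMW13] that efficient deterministic isolation of a single witness implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. We use their device of pairing an instance with one whose solution is known. Our upper bounds use least representatives of equivalence classes, as in [BG84], and the idea of language compression from [Hir21].

### 2.3 What is new?

To our knowledge these are the first lower bounds for LTL tableaux that cover every closing rule of a given computational cost. The main step is to construct many useless branches that a rule cannot tell from a branch which it must keep. Compared with [DKMW13], Theorem 6 needs only very weak pruning: $2^{n^{1-\varepsilon}}$ branches may remain.

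## 3 Syntax, Semantics and Rules

We use the language of [Rey16a], in which $\top,\bot,\vee,F,G$ and the other usual abbreviations are connectives in their own right. Formulas are evaluated on words $\sigma=\sigma_0\sigma_1\cdots$ whose letters are sets of atoms. Throughout, $n$ is the length in bits of the input formula $\phi$.

Nodes are labelled by sets of formulas, starting with $\{\phi\}$. The *static* rules tick an empty label, cross an evidently false one, or consume a formula. The consuming rules needed for our lower bounds are these.

| Formula consumed | Replacement |
|---|---|
| $\top$ | nothing |
| $\alpha\wedge\beta$ | $\alpha,\ \beta$ |
| $\alpha\vee\beta$ | $\alpha$ in the left child, $\beta$ in the right |
| $G\alpha$ | $\alpha,\ XG\alpha$ |

A non-empty label is *poised* if it has no contradictory pair and contains only literals and formulas $X\alpha$ or $\neg X\alpha$. TRANSITION gives a poised label $\Gamma$ the child
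$$\{\alpha\mid X\alpha\in\Gamma\}\cup\{\neg\alpha\mid\neg X\alpha\in\Gamma\}.$$
The *time* of a node is the number of TRANSITIONs above it. As in [Rey16b], the $X$-eventualities are $X(\alpha U\beta)$ and $XF\beta$, fulfilled by $\beta$, and $X\neg G\beta$, fulfilled by $\neg\beta$.

Inspection of the rules gives three facts.

- **(R1)** A model of a child under a static rule is a model of the parent. A model of the TRANSITION child of $\Gamma$, prefixed by the set of atoms belonging to $\Gamma$, is a model of $\Gamma$.
- **(R2)** If a satisfiable label is given children, one of them is satisfiable.
- **(R3)** Every formula in a label is $\psi$, $\neg\psi$, $X\psi$ or $X\neg\psi$ for a subformula $\psi$ of $\phi$. So there are at most $2^{4n}$ labels.

## 4 General Idea: Policies

A *policy* is a function that receives the path from the root to a node, including all its labels and left/right choices. It ticks the node, crosses it, or applies an applicable static rule or TRANSITION. A policy thus determines one tableau for each $\phi$.

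A policy is *correct* if it ticks only satisfiable labels, and the tableau of every satisfiable formula has a tick. By (R1), the tableau of an unsatisfiable formula then has no tick. A correct policy may cross satisfiable labels, as PRUNE does.

A policy is *efficient* if it is computed by circuits of size polynomial in the length of its input. This includes all polynomial-time policies, and it permits more work on longer branches.

To describe rules like PRUNE more closely, define the *table* of a poised node of time $j$. It has a row for each time $i\le j$, and columns for $\psi,\neg\psi,X\psi,X\neg\psi$ for each node $\psi$ of the parse tree of $\phi$. Each entry has two bits. One says whether the formula is in the branch's poised label of time $i$. The other says whether it is in any of the branch's labels of time $i$.

A policy is *shallow* if the following hold.

- At a node that is not poised, it uses a static rule, chosen in any way at all.
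- At a poised node of time $j$, it chooses between tick, cross and TRANSITION by an unbounded fan-in circuit of constant depth and size polynomial in $n$ and $j$. The inputs are the table and the parse tree, given by its symbols and child relations.

Every first-order condition on the table and parse tree has such circuits. LOOP, PRUNE and PRUNE$_0$ are first-order conditions. So Reynolds' system, with any order of static rules, is a correct shallow policy.

Policies cannot rewrite $\phi$, introduce cuts or take idle steps. Some restriction of this kind is needed. Otherwise one branch could idle for $2^{O(n)}$ steps, and an efficient rule could then decide the whole problem.

## 5 Guarded Formulas and Machines

For an atom $p$, write $[p\,?\,\alpha:\beta]$ for $(p\wedge\alpha)\vee(\neg p\wedge\beta)$, and call this a *test* on $p$. A formula is *guarded* if it is built from $\top$, $\bot$ and literals using $\wedge$, $X$, $G$ and tests.

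In a tableau for a guarded formula, every branching comes from a test. A word $\rho$ therefore *guides* us down one branch: at a test on $p$ at time $j$, go left iff $p\in\rho_j$. Say that $\rho$ *survives $\tau$ steps* if this branch is not crossed at a time less than $\tau$. Only the first $\tau$ letters of $\rho$ matter.

**LEMMA 1.** *Fix a correct policy and a guarded formula $\phi$.*

*(a) If $\phi$ is satisfiable, and all its models agree with $\rho$ on the atoms of $\phi$ in the first $\tau$ positions, then $\rho$ survives $\tau$ steps.*

*(b) Suppose that $\phi$ is unsatisfiable, and that every branch reaching time $\tau$ consumes a test on $b$ at each earlier time. Then surviving words that differ on $b$ before position $\tau$ lead to different nodes of time $\tau$.*

*(c) If the policy is efficient, survival for $\tau$ steps can be decided from $\phi$ and $\rho$ by circuits of size $\mathrm{poly}(n,\tau)$.*

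PROOF: Each consuming rule reduces the number of symbols in the label that are not part of an $X$-formula. That number is at most $n^2$. So a branch has at most $n^2+1$ nodes of any one time. For (c), simulate the policy along the guided branch.

For (a), take a ticked node $x$ and a model of its label. Use (R1) to carry this model up to a model $\sigma$ of $\phi$. Wherever the path to $x$ takes the left child of a test on $p$ at time $j$, that child contains some $p\wedge\alpha$, so $p\in\sigma_j$. Wherever it takes the right child, $p\notin\sigma_j$. Thus $\sigma$ guides us to $x$, meeting no cross. Before time $\tau$, $\rho$ makes the same choices.

For (b), there are no ticks, so a surviving word reaches time $\tau$. Its poised label of time $j<\tau$ contains $b$ iff $b\in\rho_j$. The node reached therefore determines these values. $\square$

All three lower bounds follow one plan. Part (a) supplies a word that must survive. We change the formula and the word, in ways that the policy cannot detect, until the formula is unsatisfiable and the values of $b$ are random. Part (b) then counts the survivors.

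A *machine* is a NAND circuit together with an initial state. The circuit's inputs are a bit $b$ and state bits $r_1,\dots,r_m$. Designated gates $g_1,\dots,g_m$ give the next state, and another gate is called *alarm*. The machine reads one bit $b$ per step. The *trace* of a run lists the values of all wires at each step.

Use one atom per wire, and put
$$\theta=[b\,?\,\top:\top]\ \wedge\ \neg\mathit{alarm}\ \wedge\bigwedge_{g=\mathrm{NAND}(x,y)}[x\,?\,[y\,?\,\neg g:g]:g]\ \wedge\ \bigwedge_j[g_j\,?\,Xr_j:X\neg r_j].$$
The *formula of the machine* is $\bigwedge_j\iota_j\wedge G\theta$, where $\iota_j$ is $[r_j\,?\,\top:\bot]$ if $r_j$ is initially 1, and $[r_j\,?\,\bot:\top]$ otherwise.

This formula is guarded, has length polynomial in the size of the machine, and tests $b$ at every time. Its models, restricted to its atoms, are exactly the traces of infinite runs without an alarm.

## 6 Proof of the Lower Bound: Shallow Policies

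We first check that the table tells a shallow policy no more than the trace does.

**LEMMA 2.** *Fix a shallow policy and the circuit of a machine. There is a circuit of size $\mathrm{poly}(n,\tau)$, and of depth depending only on the policy, that takes an alarm-free trace of $\tau$ steps from any initial state and decides whether it survives $\tau$ steps in the tableau of the corresponding formula.*

PROOF: The parse tree has a fixed shape, and each of its symbols depends on at most one bit of the initial state. Those bits are in the trace $\rho$.

Follow the branch guided by $\rho$, ignoring for now any closing of poised nodes. Define the subformula occurrences *active* at each time as follows.

- The whole formula is active at time 0, and $G\theta$ and $\theta$ are always active.
- The conjuncts of an active conjunction are active.
- If a test is active at time $j$, so is the disjunct selected by $\rho_j$.
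- If $X\alpha$ is active at time $j$, then $\alpha$ is active at time $j+1$.

Whatever the order of static rules, the formulas appearing at time $j$ are the active ones and $XG\theta$. Since $\rho$ is an alarm-free trace, all active literals are true in $\rho_j$, and $\bot$ is never active. So no static rule closes the branch. The poised label of time $j$ consists of the literals and $X$-formulas that appear at that time.

Whether an occurrence is active depends on at most two bits of $\rho$. Whether two occurrences of the same shape are the same formula is a conjunction of symbol comparisons. Each bit of the table is therefore computed in constant depth and polynomial size.

Now apply the policy's circuits to all $\tau$ initial segments of the table in parallel. The trace survives unless one of them says cross and all earlier ones say TRANSITION. This is again a constant-depth condition. $\square$

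Call a distribution on bit strings *$r$-independent* if any $r$ of its bits are jointly uniform. We use Braverman's theorem [Bra10]: there is a constant $C$ such that, if $r\ge(\log(M/\eta))^{CD^2}$, a circuit of depth $D$ and size $M$ accepts an $r$-independent distribution and the uniform distribution with probabilities differing by at most $\eta$.

**THEOREM 3.** *For every correct shallow policy there are $\varepsilon>0$ and infinitely many unsatisfiable formulas whose tableaux have at least $2^{2^{n^\varepsilon}}$ nodes.*

PROOF: Fix a large $\lambda$, and identify the numbers $i<2^\lambda$ with the elements of the field of order $2^\lambda$. Let $a_i\in\mathbb F_2^{\lambda^2}$ list the coordinates of $1,i,\dots,i^{\lambda-1}$. By the Vandermonde determinant, any $\lambda$ of these vectors are linearly independent. So, for uniform $s\in\mathbb F_2^{\lambda^2}$, the bits $\langle a_i,s\rangle$ are $\lambda$-independent.

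*The machine.* Its state holds vectors $u_1,\dots,u_\lambda\in\mathbb F_2^{1+\lambda^2}$, which never change. It also holds a counter $i$, which runs from 0 to $2^\lambda$ and stays there. A step has three stages.

1. From $b$ and $i$ alone, compute $v=(b,a_i)$ if $i<2^\lambda$, and $v=(1,0,\dots,0)$ otherwise.
2. For each $j$, compute $y_j=\langle v,u_j\rangle$ in a separate subcircuit that reads only $v$ and $u_j$.
3. From $i$ and the $y_j$ alone, raise the alarm if $i<2^\lambda$ and $\sum_jy_j=1$, or if $i=2^\lambda$ and $\sum_jy_j=0$.

Let $\phi_u$ be its formula, which has length polynomial in $\lambda$.

If $\sum_ju_j=(1,s)$, then $\phi_u$ is satisfiable, and every model has $b=\langle a_i,s\rangle$ at each step $i<2^\lambda$. If $\sum_ju_j=0$, then every run is alarm-free for $2^\lambda$ steps and then raises the alarm, so $\phi_u$ is unsatisfiable.

Put $\tau=2^{\lfloor\lambda^\delta\rfloor}$. The circuit $W$ of Lemma 2 has size $2^{O(\lambda^\delta)}$ and a depth $D$ independent of $\delta$. Choose $0<\delta<1$ with $\delta CD^2<1$. For large $\lambda$, Braverman's theorem applies to $W$ with $r=\lambda-1$ and $\eta=1/6$. It still applies after the inputs of $W$ are replaced by constants and literals.

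*Making the formula unsatisfiable.* Fix $s$, and vectors $u'_1,\dots,u'_\lambda$ with sum 0. For $q\in\{0,1\}^\lambda$ put
$$u_j=u'_j+q_j\,(1,s).$$
Run the machine for $\tau$ steps on the input $w(s)=(\langle a_i,s\rangle)_{i<\tau}$.

At every step $\langle v,(1,s)\rangle=0$. So $y_j=\langle v,u'_j\rangle$ does not depend on $q$, and there is no alarm. The only wires that can depend on $q$ are those storing or copying some $u_j$, and those inside the $j$th subcircuit of stage 2. Each depends on $q_j$ alone. Thus every bit of the trace is a constant or a literal in $q$.

If $q$ has odd parity, then $\sum_ju_j=(1,s)$, and $W$ accepts by Lemma 1(a). The uniform distributions on odd and on even strings are both $(\lambda-1)$-independent. So $W$ accepts with probability at least $2/3$ when $q$ is a uniform even string.

Now also choose $s$ uniformly, and $u'$ uniformly subject to having sum 0. For each $s$ and each even $q$, the tuple $u$ is uniform subject to having sum 0. Hence $u$ is independent of $s$. We can therefore fix one $u$ with sum 0 for which the trace on $w(s)$ survives with probability at least $2/3$ over $s$.

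*Making the input random.* With this $u$ fixed, the state does not depend on the input. Every $w\in\{0,1\}^\tau$ gives an alarm-free trace, and each bit of that trace depends on at most one bit of $w$. Since $w(s)$ is $\lambda$-independent, the trace on a uniform $w$ survives with probability at least $2/3-1/6=1/2$.

By Lemma 1(b), the tableau of the unsatisfiable formula $\phi_u$ has at least $2^{\tau-1}$ nodes. As $n$ is polynomial in $\lambda$, this is at least $2^{2^{n^\varepsilon}}$ for a suitable $\varepsilon>0$ and all large $\lambda$. $\square$

## 7 Proof of the Lower Bound: Efficient Policies

An efficient policy could simply add up the $u_j$. Against such a policy we use a machine that compares its input with a secret pseudorandom sequence, and keeps the outcome encrypted for exponentially many steps.

### 7.1 The assumption

Let $S(\lambda)$ be either $\lambda$, or $2^{\lambda^\delta}$ for a constant $0<\delta<1$. Two families of distributions are *$S$-indistinguishable* if, for every $c$ and all large $\lambda$, no circuit of size $S^c$ distinguishes them with advantage $S^{-c}$.

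The assumption $\mathrm{HE}(S)$ has two parts.

**Levelled homomorphic encryption.** There are polynomial-time algorithms Gen, Enc, Nand and Dec, the last two deterministic. $\mathrm{Gen}(1^\lambda,1^d)$ produces keys $pk$ and $sk$. Enc and Nand use $pk$, and Dec uses $sk$. The length of a ciphertext depends only on $\lambda$ and $d$. We require the following.

- For all coin tosses, evaluating any NAND circuit of depth at most $d$ gate by gate on encrypted bits gives a ciphertext that decrypts to the correct output.
- For every polynomial $d(\lambda)$, the pairs $(pk,\mathrm{Enc}(0))$ and $(pk,\mathrm{Enc}(1))$ are $S$-indistinguishable.

**A pseudorandom function.** There is a polynomial-time function $f_k(i)\in\{0,1\}$, with $k$ and $i$ of $\lambda$ bits each. For each $c$ and uniform $k$, its first $\lceil S^c\rceil$ values are $S$-indistinguishable from uniform bits.

The first part is provided by the scheme of Gentry, Sahai and Waters [GSW13], with its noise truncated so that correctness always holds. It assumes that learning with errors, with subexponential modulus-to-noise ratio, is hard for circuits. The second part then follows by [HILL99, GGM86]. Polynomial hardness gives $\mathrm{HE}(\lambda)$. Subexponential hardness, in both size and advantage, gives $\mathrm{HE}(2^{\lambda^\delta})$ for some $\delta$.

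### 7.2 The bound

**THEOREM 4.**

*(a) Assume $\mathrm{HE}(\lambda)$. For every correct efficient policy and every $c$, infinitely many unsatisfiable formulas have tableaux with more than $2^{n^c}$ nodes.*

*(b) Assume $\mathrm{HE}(2^{\lambda^\delta})$. There is $\varepsilon>0$ such that, for every correct efficient policy, infinitely many unsatisfiable formulas have tableaux with at least $2^{2^{n^\varepsilon}}$ nodes.*

PROOF: Let $Q$ be a polynomial-size NAND circuit with
$$Q(k,e,i,b)=1\quad\text{iff}\quad e=1\text{ and }b=f_k(i).$$
For bits $w_0,\dots,w_{2^\lambda-1}$, consider
$$\bigwedge_{i<2^\lambda}Q(k,e,i,w_i),\tag{1}$$
computed by a complete binary tree of conjunctions. As a NAND circuit its depth is at most $\mathrm{depth}(Q)+2\lambda$. Let $d(\lambda)$ be a polynomial upper bound on this depth.

Let $P(k,e)$ be the random tuple consisting of a public key for depth $d$ and encryptions of the bits of $k$, of $e$, and of the constants 0 and 1.

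*The machine.* Its initial state contains such a tuple $P$. During the first $2^\lambda$ steps it reads the bits $w_i$ and evaluates (1) on ciphertexts. At step $i$ it evaluates the $i$th copy of $Q$, using the encrypted constants for $w_i$ and for the bits of $i$. It then evaluates every conjunction whose two arguments are now available.

This needs a counter and a stack of at most $\lambda+1$ ciphertexts. Each step evaluates one copy of $Q$ and at most $\lambda$ conjunctions. At the end the machine holds one ciphertext $z$.

Next the machine reads a string of coin tosses for Gen and computes the resulting keys $(pk',sk')$. It raises the alarm unless $pk'=pk$ and $sk'$ decrypts $z$ to 1. It raises no alarm at any other step.

The state and the work per step are polynomial in $\lambda$. So the formula $\phi_P$ of this machine has length $\lambda\le n\le\lambda^a$, for a constant $a$ and all large $\lambda$.

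Decryption is correct for all coin tosses, so every $sk'$ generated together with $pk$ decrypts $z$ to the value of (1). At least one such key exists. Therefore:

- if $e=0$, then $\phi_P$ is unsatisfiable;
- if $e=1$, then $\phi_P$ is satisfiable, and every model has $w_i=f_k(i)$ for all $i<2^\lambda$.

*Three experiments.* Fix an integer $c'\ge1$ and let $\tau=\lceil S^{c'}\rceil$, which is at most $2^\lambda$ for large $\lambda$. For $w\in\{0,1\}^\tau$, let $W(P,w)$ say whether the trace on input $w$ survives $\tau$ steps in the tableau of $\phi_P$. The trace can be computed from $P$ and $w$ without any secret. By Lemma 1(c), $W$ has circuits of size $S^{O(1)}$.

Choose $k$ uniformly, and consider these experiments.

| Experiment | $P$ | $w$ |
|---|---|---|
| 1 | $P(k,1)$ | $f_k(0),\dots,f_k(\tau-1)$ |
| 2 | $P(0^\lambda,0)$ | $f_k(0),\dots,f_k(\tau-1)$ |
| 3 | $P(0^\lambda,0)$ | uniform |

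In the first, $W$ always accepts, by Lemma 1(a).

For each fixed $k$, the second experiment differs from the first in at most $\lambda+1$ encrypted bits. Replacing these one at a time, security of the encryption shows that the acceptance probability changes by at most $1/\tau$ in total, for large $\lambda$.

In the second experiment $P$ is independent of $k$. So, by pseudorandomness of $f$, passing to the third changes the probability by at most another $1/\tau$.

Thus $W$ accepts with probability at least $1-2/\tau$ in the third experiment, where $\phi_P$ is always unsatisfiable. By Lemma 1(b), some such $\phi_P$ has a tableau with at least $2^{\tau-1}$ nodes.

For (a), take $c'>ac$. For (b), take $c'=1$ and $\varepsilon=\delta/(2a)$. $\square$

The distribution of hard formulas does not depend on the policy. On average, any correct efficient policy crosses only a vanishing fraction of the $2^\tau$ branches in question before time $\tau$. In (b) we may even allow the policy circuits of size $2^{n^\varepsilon}$ at every node, since $W$ still has size $S^{O(1)}$.

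## 8 Comparison with the Graph Tableau

We now compare trees with graphs formula by formula. Here we can identify the exact complexity assumption involved.

### 8.1 The graph

Fix a polynomial-time way of choosing a static rule for each label that is not poised, and use TRANSITION on poised labels. Let $H(\phi)$ be the resulting graph of labels reachable from $\{\phi\}$. Write $N=N(\phi)\le2^{4n}$ for its number of vertices.

A vertex is satisfiable iff it reaches either the empty label, or a poised label $\Gamma$ on a non-empty closed walk fulfilling all the $X$-eventualities of $\Gamma$. One direction is the soundness argument for EMPTY and LOOP [Rey16a, Rey16b]. For the other, follow a model through the graph, fulfilling each eventuality as soon as the model does. Either the label becomes empty, or some poised label recurs infinitely often and yields such a walk. Using strongly connected components, the condition can be checked in time $\mathrm{poly}(n,N)$.

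Code a path from $\{\phi\}$ by one bit per edge, with 0 for a left or only child. Call it *canonical* if its code is least among paths of the same length and endpoint. Prefixes of canonical paths are canonical, there are at most $N$ canonical paths of each length, and being canonical is a coNP property.

**LEMMA 5.** *Suppose that polynomial-size circuits, given $\phi$ and a path code, accept all canonical paths and at most $B(\phi)$ paths of each length. Then some correct efficient policy has tableaux with at most $1+2N(\phi)B(\phi)$ nodes.*

PROOF: At a node of depth $d$, explore $H(\phi)$ until it is complete or more than $d$ vertices have been found. If $N\le d$, decide whether the current label is satisfiable, and tick or cross accordingly. Otherwise, cross the node if its path is rejected, and apply the fixed rule if it is accepted.

This policy is efficient and ticks only satisfiable labels. A node with children has depth less than $N$ and an accepted path, which gives the size bound.

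If $\phi$ is satisfiable, (R2) gives a path of satisfiable labels that either has length $N$ or ends earlier at the empty label. The canonical path with the same length and endpoint has all its prefixes accepted. So it is in the tableau, and it ends in a tick. $\square$

### 8.2 The equivalence

**THEOREM 6.** *The following are equivalent.*

1. $\mathrm{NP}\subseteq\mathrm{P/poly}$.
2. *Some correct efficient policy gives every $\phi$ a tableau with at most $3N(\phi)^2$ nodes.*
3. *For some $0<\varepsilon<1$, some correct efficient policy gives a tableau with at most $2^{n^{1-\varepsilon}}$ nodes to every sufficiently long unsatisfiable $\phi$ with $N(\phi)\le2^{n^\varepsilon}$.*

PROOF: Under 1, canonical paths are recognised by polynomial-size circuits, so Lemma 5 gives 2. Statement 2 gives 3 with $\varepsilon=1/3$. Now assume 3.

Consider sets of clauses with at most three literals over $z_1,\dots,z_m$. Each set is described by $O(m^3)$ bits. Let $\mathcal U$ contain those with exactly one solution, and $\mathcal Z$ those with none. By the theorem of Valiant and Vazirani [VV86], with its coin tosses fixed as advice, polynomial-size circuits separating $\mathcal U$ from $\mathcal Z$ imply 1. We construct such circuits.

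*The formulas.* Write clauses as guarded formulas, using $[z\,?\,\top:C]$ for $z\vee C$, $[z\,?\,C:\top]$ for $\neg z\vee C$, and $\bot$ for the empty clause. Let $t=m^{\lceil5/\varepsilon\rceil}$. Take $A_i\in\mathcal U$, clause sets $B_i$ and bits $w_i$, for $i<t$, and one further clause set $E$. Put
$$\psi_i=\begin{cases}[b\,?\,A_i:B_i]&\text{if }w_i=1,\\ [b\,?\,B_i:A_i]&\text{if }w_i=0,\end{cases}$$
$$\phi=\psi_0\wedge X(\psi_1\wedge X(\cdots X(\psi_{t-1}\wedge XE)\cdots)).$$
Let $\rho_i$ give $b$ the value $w_i$, and give $z_1,\dots,z_m$ the unique solution of $A_i$.

For large $m$ we have $t\le n\le tm^4$, so $n^{1-\varepsilon}\le t/m\le t-1$. The labels of any one time are subsets of a fixed set of $O(m^3)$ formulas. Hence
$$N(\phi)\le(t+2)\,2^{O(m^3)}\le2^{m^5}\le2^{n^\varepsilon}.$$
So whenever $\phi$ is unsatisfiable, its tableau has at most $2^{t-1}$ nodes.

*Two experiments.* Take any distributions $\mu$ on $\mathcal U$ and $\nu$ on $\mathcal Z$. In both experiments all choices are independent, the $A_i$ come from $\mu$, and the $w_i$ are uniform.

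In the first, the $B_i$ come from $\nu$ and $E$ from $\mu$. Then $\phi$ is satisfiable and all its models begin with $\rho$. By Lemma 1(a), $\rho$ survives $t$ steps with probability 1.

In the second, the $B_i$ come from $\mu$ and $E$ from $\nu$. Then $\phi$ is unsatisfiable. Since $A_i$ and $B_i$ have the same distribution, $w$ is uniform even given $\phi$. Also $\phi$ and $w$ determine $\rho$. By Lemma 1(b), $\rho$ survives with probability at most $2^{t-1}/2^t=1/2$.

Pass from the first experiment to the second by changing the distributions of $B_0,\dots,B_{t-1},E$ one at a time. Some change alters the survival probability by at least $\gamma=1/(2t+2)$. By averaging, fix all the other random choices so that this difference remains at least $\gamma$.

This also fixes $\rho$, which does not depend on the clause set being changed. By Lemma 1(c), and negating the output if necessary, we obtain a circuit $K$ with
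$$\mathbb E_{Y\sim\mu}K(Y)-\mathbb E_{Z\sim\nu}K(Z)\ge\gamma.\tag{2}$$
Its size is bounded by a polynomial $p(m)$ that does not depend on $\mu$ or $\nu$.

*Removing the distributions.* Consider the finite game in which one player picks a circuit $K$ of size at most $p(m)$, the other picks $(Y,Z)\in\mathcal U\times\mathcal Z$, and the payoff is $K(Y)-K(Z)$. Apply (2) to the marginals of any mixed strategy of the second player. The minimax theorem then gives a distribution on circuits with expected payoff at least $\gamma$ against every pair.

There are $2^{O(m^3)}$ pairs. By Hoeffding's inequality and a union bound, some sample $K_1,\dots,K_r$ with $r=O(m^3/\gamma^2)$ satisfies
$$\sum_jK_j(Y)>\sum_jK_j(Z)\qquad\text{for all }Y\in\mathcal U,\ Z\in\mathcal Z.$$
Comparing this sum with its minimum over $\mathcal U$ separates $\mathcal U$ from $\mathcal Z$. $\square$

Any bound polynomial in $n$ and $N$ implies statement 3. So either some efficient policy keeps the tree quadratic in the graph, or every correct efficient policy has, for each $0<\varepsilon<1$, infinitely many trees larger than $2^{n^{1-\varepsilon}}$ over graphs no larger than $2^{n^\varepsilon}$.

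## 9 Why an Assumption Is Needed

By Theorem 6, an unconditional proof of the conclusion of Theorem 4(a) would show that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. In fact it would establish average-case hardness.

Call a language *easy on average* if polynomial-size circuits always give either the right answer or "don't know", and give the latter on at most a quarter of the strings of each length.

**THEOREM 7.** *If every language in $\Sigma_2^p$ is easy on average, then some correct efficient policy has tableaux of size $2^{O(n)}$.*

PROOF: Let $C_{n,d}\subseteq\{0,1\}^{n+d}$ consist of the formulas of length $n$, each followed by the code of one of its canonical paths of length $d$. Then $|C_{n,d}|\le2^{5n}$. By Lemma 5 it suffices to recognise a superset of size $2^{O(n)}$ with circuits of size $\mathrm{poly}(n+d)$.

Put $k=5n+2$ and $\ell=7((n+d)^2+n)$. The number $\ell$ determines $n$ and $d$, and is at least $k(n+d+1)$. Read a string of length $\ell$ as a $k\times(n+d)$ matrix $h$ over $\mathbb F_2$, a vector $y\in\mathbb F_2^k$, and padding. Put the string in $L$ iff $y=hx$ for some $x\in C_{n,d}$. Then $L\in\Sigma_2^p$, and at most a quarter of the pairs $(h,y)$ qualify.

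Take the circuit for $L$, and fix the padding so that it says "don't know" on at most a quarter of the pairs. Let $A$ be the set of pairs on which it does not say "no". Then $A$ has density at most $1/2$, and it contains $(h,hx)$ for every $h$ and every $x\in C_{n,d}$. Define
$$D=\{x\in\{0,1\}^{n+d}\mid\Pr_h[(h,hx)\in A]\ge3/4\}.$$

Suppose that $D$ is non-empty and $x$ is uniform in it. By the leftover hash lemma [HILL99], $(h,hx)$ is within statistical distance $\frac12\sqrt{2^k/|D|}$ of uniform. The set $A$ shows that this distance is at least $1/4$. So $|D|\le2^{k+2}$.

Now choose $3(n+d)$ independent uniform matrices $h_j$, and accept $x$ iff $(h_j,h_jx)\in A$ for all $j$. Every member of $C_{n,d}$ is accepted. A string outside $D$ is accepted with probability less than $(27/64)^{n+d}<2^{-(n+d)}$. So some choice of matrices accepts only members of $D$. Fixing that choice gives the required circuit. $\square$

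## 10 Conclusion

With Reynolds' expansion rules, no first-order replacement for LOOP and PRUNE avoids trees of size $2^{2^{n^\varepsilon}}$. If learning with errors is subexponentially hard, no polynomial-time replacement does either. And unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient replacement keeps the tree polynomial in the graph. Under these assumptions, a worst-case improvement to singly exponential size has to come from outside our class of policies, for example from communication between branches, expensive tests, or new ways of rewriting labels.

Two gaps remain. Our lower bounds have $n^\varepsilon$ in the top exponent, while the upper bound for PRUNE has $O(n)$. Also, Theorem 4 assumes homomorphic encryption, while Theorem 7 shows only that average-case hardness of $\Sigma_2^p$ is necessary. We do not know whether one-way functions would suffice.

## References

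[BG84] A. Blass and Y. Gurevich. Equivalence relations, invariants, and normal forms. *SIAM J. Comput.*, 13, 1984.

[BGMR16] M. Bertello, N. Gigante, A. Montanari and M. Reynolds. Leviathan: a new LTL satisfiability checking tool based on a one-pass tree-shaped tableau. In *IJCAI*, 2016.

[Bra10] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 57, 2010.

[DAg92] M. D'Agostino. Are tableaux an improvement on truth-tables? *J. Logic, Language and Information*, 1, 1992.

[DKMW13] H. Dell, V. Kabanets, D. van Melkebeek and O. Watanabe. Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity*, 22, 2013.

[FRR+10] S. Faust, T. Rabin, L. Reyzin, E. Tromer and V. Vaikuntanathan. Protecting circuits from leakage: the computationally-bounded and noisy cases. In *EUROCRYPT*, 2010.

[FWW23] C. Freitag, B. Waters and D. J. Wu. How to use (plain) witness encryption: registered ABE, flexible broadcast, and more. In *CRYPTO*, 2023.

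[GGM86] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 33, 1986.

[GGMV24] L. Geatti, N. Gigante, A. Montanari and G. Venturato. SAT meets tableaux for linear temporal logic satisfiability. *J. Automated Reasoning*, 68:6, 2024.

[GSW13] C. Gentry, A. Sahai and B. Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. In *CRYPTO*, 2013.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28, 1999.

[Hir21] S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. In *STOC*, 2021.

[HLW25] F. Herbreteau, S. Larroze-Jardiné and I. Walukiewicz. Partial-order reduction is hard. In *CONCUR*, 2025.

[HW15] P. Hubáček and D. Wichs. On the communication complexity of secure function evaluation with long output. In *ITCS*, 2015.

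[MR17] J. C. McCabe-Dansted and M. Reynolds. A parallel linear temporal logic tableau. In *GandALF*, 2017. arXiv:1709.02101.

[Rey16a] M. Reynolds. A traditional tree-style tableau for LTL. arXiv:1604.03962, 2016.

[Rey16b] M. Reynolds. A new rule for LTL tableaux. In *GandALF*, 2016. arXiv:1609.04102.

[RR97] A. Razborov and S. Rudich. Natural proofs. *J. Comput. Syst. Sci.*, 55, 1997.

[SC85] A. Sistla and E. Clarke. The complexity of propositional linear temporal logics. *J. ACM*, 32, 1985.

[Sch98] S. Schwendimann. A new one-pass tableau calculus for PLTL. In *TABLEAUX*, 1998.

[VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.

[Wol85] P. Wolper. The tableau method for temporal logic: an overview. *Logique et Analyse*, 28, 1985.
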